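# Generic Well-Posedness for Convex Equilibrium Problems and Games

Claude

*Autonomous unpublished manuscript*

We consider uniformly continuous equilibrium problems, convex in the second variable, on a bounded closed convex subset of a Banach space with more than one point. No monotonicity is assumed. A typical approximately solvable problem, in the sense of Baire category, is well-posed if the set is noncompact, and has a continuum of solutions if it is compact. For convex games on separable sets of this kind, with bounded costs that depend continuously on the opponents' strategies in the uniform norm, the same alternative is decided by whether at least two strategy sets are noncompact. For uniformly continuous games we prove this criterion for a class of strategy sets that includes all convex bodies in Hilbert spaces.

## 1. Introduction

The equilibrium problem for a function $f:X\times X\to\mathbb R$ that vanishes on the diagonal is

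$$\text{find } x\in X \text{ such that } f(x,y)\ge 0\quad\forall y\in X. \tag{P}$$

Zaslavski [18] proved that, on a complete metric space satisfying a mild condition, a typical approximately solvable problem (P) is well-posed. His space consists of continuous functions that are uniformly small near the diagonal, and his perturbation replaces $f(x,y)$ near the diagonal by minus the distance from $x$ to $y$. This destroys the convexity of $f(x,\cdot)$, which is the basic hypothesis of Ky Fan's inequality [5], of the theory of Blum and Oettli [3], and of convex games [11]. The result therefore gives no information about these problems.

For convex problems, the generic uniqueness theorems known to us assume monotonicity [12, 16]. Without it, generic stability of the solution set is available on compact sets [13]. The variational principles for supinf and saddle point problems in [6, 7, 9] use perturbations that need not preserve convexity. Here we determine when generic well-posedness holds for convex problems without monotonicity. It turns out that compactness, which guarantees existence, is the only obstruction.

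We treat (P) and games together. Let $N\ge1$. For $i=1,\dots,N$, let $X_i$ be a bounded closed convex subset of a real Banach space $E_i$, containing more than one point. We rescale the norms so that $\operatorname{diam}X_i\le1$, put $X=X_1\times\dots\times X_N$, and use the maximum norm on products. If $N=1$, put $P_1=X$ and $\pi_1x=x$. If $N\ge2$, put $P_i=\prod_{j\ne i}X_j$ and let $\pi_i:X\to P_i$ be the projection.

Let $\mathcal M_c$ consist of all tuples $f=(f_1,\dots,f_N)$ of bounded functions $f_i:P_i\times X_i\to\mathbb R$ with the following properties.

(C1) Each function $f_i(p,\cdot)$ is convex and uniformly continuous.

(C2) The map $p\mapsto f_i(p,\cdot)$ is continuous in the supremum norm.

(C3) If $N=1$, then $f_1(x,x)=0$ for all $x\in X$.

Let $\mathcal M_u$ consist of those $f\in\mathcal M_c$ for which every $f_i$ is uniformly continuous on $P_i\times X_i$. Both spaces are complete in the metric given by $\|f\|=\max_i\sup|f_i|$. The letter $\mathcal M$ stands for either of them. Define

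$$\gamma_f(x)=\max_i\Big[f_i(\pi_ix,x_i)-\inf_{y\in X_i}f_i(\pi_ix,y)\Big],\qquad x\in X. \tag{1.1}$$

The zeros of $\gamma_f$ are called *solutions*. For $N=1$ they are the solutions of (P). For $N\ge2$ they are the Nash equilibria of the game with costs $f_i$. The function $\gamma_f$ is continuous and nonnegative, and

$$|\gamma_f(x)-\gamma_g(x)|\le2\|f-g\|. \tag{1.2}$$

Hence the set of approximately solvable problems,

$$\mathcal A=\{f\in\mathcal M:\ \inf_X\gamma_f=0\}, \tag{1.3}$$

is closed. When $N=1$ and $\mathcal M=\mathcal M_u$, it is a closed subspace of the space studied in [18].

We call $f\in\mathcal A$ *well-posed* if it has a unique solution $x_f$ and, for every $\epsilon>0$, there is $\delta>0$ such that

$$h\in\mathcal M,\quad \|h-f\|\le\delta,\quad \gamma_h(x)\le\delta\quad\Longrightarrow\quad\|x-x_f\|\le\epsilon. \tag{1.4}$$

A property holds for a *generic* element of a complete metric space if it holds on a countable intersection of open dense subsets.

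**Theorem 1.1.** *Let $N=1$, and let $\mathcal M$ be $\mathcal M_c$ or $\mathcal M_u$.*

(i) *If $X$ is not compact, then $\mathcal A$ is nowhere dense in $\mathcal M$, and a generic element of $\mathcal A$ is well-posed.*

(ii) *If $X$ is compact, then $\mathcal A=\mathcal M$, and the solution set of a generic element of $\mathcal A$ contains a Cantor set.*

For uniformly continuous games we need one more notion. Call $X_i$ *thick* if there are $r\in(1,\infty)$ and a continuous affine map $J:E_i\to\ell^r$ such that the closure of $J(X_i)$ contains all nonnegative vectors of norm one. Thick sets are noncompact. The following sets are thick.

- Any $X_i$ with nonempty interior in an infinite-dimensional Hilbert space or an infinite-dimensional $L^s(\mu)$, $1\le s<\infty$. Each of these spaces maps linearly onto some $\ell^r$ with $1<r<\infty$, and the open mapping theorem applies.
- The set of probability densities in an infinite-dimensional $L^1(\mu)$. Take $Jy=\sum_n(\int_{A_n}y\,d\mu)w_n$, where the $A_n$ are disjoint sets of finite positive measure and $(w_n)$ is dense in the unit ball of $\ell^2$.
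- The set of controls $\{y\in L^s[0,1]:|y|\le1\}$, $1<s\le\infty$. By Khintchine's inequality and separation, a multiple of the Rademacher coefficient map serves as $J$.

**Theorem 1.2.** *Let $N\ge2$.*

(i) *Assume one of the following:*

  (a) *$\mathcal M=\mathcal M_c$, and two of the sets $X_i$ are separable and noncompact;*

  (b) *$\mathcal M$ is $\mathcal M_c$ or $\mathcal M_u$, and two of the sets $X_i$ are thick.*

*Then $\mathcal A$ is nowhere dense in $\mathcal M$, and a generic element of $\mathcal A$ is well-posed.*

(ii) *If at most one $X_i$ is noncompact, then, for either choice of $\mathcal M$, we have $\mathcal A=\mathcal M$, and the set of Nash equilibria of a generic element of $\mathcal A$ contains a Cantor set.*

**Corollary 1.3.** *Let $N\ge2$. Suppose that $\mathcal M=\mathcal M_c$ and all $X_i$ are separable, or that $\mathcal M=\mathcal M_u$ and each $X_i$ is compact or thick. Then a generic element of $\mathcal A$ is well-posed if and only if at least two strategy sets are noncompact.*

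We do not know whether separability can be omitted in (a), or whether (b) holds in $\mathcal M_u$ for every pair of noncompact sets. Theorem 1.1 has no such restrictions.

The main content of both theorems is part (i), and its key step is to remove all approximate solutions by a small perturbation that preserves convexity. For (P) we start from a theorem of Lin and Sternfeld [10] on Lipschitz maps. That theorem does not apply directly, because we have no uniformly continuous selection of approximate minimizers in a general Banach space. We work with whole sets of approximate minimizers and shrink them by a function modelled on Day's norm [4].

For games there is a further difficulty: a player's best reply cannot depend on that player's own strategy. We overcome it by hiding, inside any given game, a version of the game "name the larger integer" (compare [15]).

Parts (ii) are analogous to Zamfirescu's theorem on typical fixed point sets [17]. The existence of approximate equilibria with one noncompact strategy set goes back to Wald [15] and Tijs [14].

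## 2. Auxiliary results

We call a map *regular* if it is continuous in the case $\mathcal M=\mathcal M_c$, and uniformly continuous in the case $\mathcal M=\mathcal M_u$. Let $\mathcal K(X_i)$ be the family of nonempty convex subsets of $X_i$, with the Hausdorff pseudometric $H$. For a bounded convex function $\varphi$ on $X_i$, a set $K\in\mathcal K(X_i)$ and $\eta>0$, put

$$M(\varphi,K,\eta)=\{y\in K:\varphi(y)\le\inf_K\varphi+\eta\}\in\mathcal K(X_i). \tag{2.1}$$

Estimates of the following kind are well known; see [2].

**Lemma 2.1.** *For bounded convex $\varphi,\psi$ on $X_i$,*

$$H\big(M(\varphi,K,\eta),M(\psi,K,\eta)\big)\le2\eta^{-1}\|\varphi-\psi\|_\infty. \tag{2.2}$$

*If $\varphi$ is $C$-Lipschitz, then*

$$H\big(M(\varphi,K,\eta),M(\varphi,K',\eta)\big)\le(1+2C\eta^{-1})H(K,K'). \tag{2.3}$$

*Proof.* Let $y\in K$ satisfy $\varphi(y)\le\inf_K\varphi+\eta+b$, where $b>0$. We claim that $\operatorname{dist}(y,M(\varphi,K,\eta))\le b/\eta$. This is clear if $b\ge\eta$. Otherwise choose $z\in K$ with $\varphi(z)\le\inf_K\varphi+b$. By convexity, $y+(b/\eta)(z-y)\in M(\varphi,K,\eta)$, and the claim follows.

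Taking $b=2\|\varphi-\psi\|_\infty$ gives (2.2). For (2.3), let $h>H(K,K')$. Each point of $M(\varphi,K',\eta)$ lies within $h$ of a point of $K$ to which the claim applies with $b=2Ch$. Now use symmetry and let $h$ decrease to $H(K,K')$. □

For $f\in\mathcal M$ and $\epsilon>0$, put

$$m_i(p)=\inf_{y\in X_i}f_i(p,y),\qquad f_i^\epsilon(p,y)=\max\{f_i(p,y),\,m_i(p)+\epsilon\}. \tag{2.4}$$

The functions $m_i$ are regular. Continuity gives the following property.

(F) If $\gamma_f(a)<\epsilon$, then there is $\rho>0$ such that $a_i$ minimizes $f_i^\epsilon(p,\cdot)$ for all $i$ and all $p\in P_i$ with $\|p-\pi_ia\|\le\rho$.

Several perturbations $g$ below satisfy $0\le g_i-f_i\le2\epsilon$ but may violate (C3) when $N=1$. In that case we always replace $g_1(x,y)$ by $g_1(x,y)-g_1(x,x)$. This changes neither $\gamma_g$ nor the differences $g_1(x,y)-g_1(x,y')$, and it preserves the bound $\|g-f\|\le2\epsilon$.

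Given $f$ and $\epsilon$, fix $t\in(0,1)$ with $4t\|f\|\le\epsilon$, and put

$$K_i(p)=M(f_i(p,\cdot),X_i,\epsilon/2). \tag{2.5}$$

By (2.2), $K_i$ is regular. A map $L_i:P_i\to\mathcal K(X_i)$ is called *admissible* if it is regular and

$$L_i(p)\subset(1-t)K_i(p)+tX_i\quad\forall p\in P_i. \tag{2.6}$$

For example, $K_i$ is admissible.

**Lemma 2.2.** *Suppose that $L_1,\dots,L_N$ are admissible and*

$$\inf_{x\in X}\max_i\operatorname{dist}(x_i,L_i(\pi_ix))>0. \tag{2.7}$$

*Then there is $g\in\mathcal M\setminus\mathcal A$ with $\|g-f\|\le2\epsilon$.*

*Proof.* Define

$$g_i(p,y)=f_i^\epsilon(p,y)+\epsilon\operatorname{dist}(y,L_i(p)).$$

These functions have the required convexity and continuity, and $0\le g_i-f_i\le2\epsilon$. By (2.6), on $L_i(p)$ we have

$$f_i(p,\cdot)\le m_i(p)+\epsilon/2+2t\|f\|\le m_i(p)+\epsilon.$$

Thus $\inf g_i(p,\cdot)=m_i(p)+\epsilon$, and so $\gamma_g(x)\ge\epsilon\max_i\operatorname{dist}(x_i,L_i(\pi_ix))$. □

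## 3. A density result for equilibrium problems

We use two known theorems.

- Every noncompact bounded closed convex subset of a Banach space admits a Lipschitz self-map $T_0$ with $\inf_x\|T_0x-x\|>0$ [10].
- A bounded set whose norm closure omits $0$ contains a basic sequence, unless its weak closure is weakly compact and omits $0$ [1, Theorem 1.5.6].

Put $\Sigma=\{a\in\ell^\infty:a\ge0,\ \sum_na_n\le1\}$, with the supremum norm.

**Lemma 3.1.** *There are $d>0$, an integer $k$ and a Lipschitz map $T:\ell^\infty\to\Sigma$ such that every $Tw$ has at most $k$ nonzero coordinates, and $\|Ta-a\|\ge d$ for all $a\in\Sigma$.*

*Proof.* The set $\Sigma$ is bounded, closed, convex and noncompact. Choose $d>0$ and a Lipschitz map $T_0:\Sigma\to\Sigma$ with $\|T_0a-a\|\ge2d$ for all $a$.

For $w\in\ell^\infty$, let $\lambda(w)$ be the least $\lambda\ge0$ with $\sum_n(w_n-\lambda)_+\le1$. The function $\lambda(\cdot)$ is 1-Lipschitz, so $w\mapsto\hat w=((w_n-\lambda(w))_+)_n$ is a Lipschitz retraction onto $\Sigma$. Take $(Tw)_n=((T_0\hat w)_n-d)_+$ and any integer $k\ge1/d$. □

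**Lemma 3.2.** *Let $N=1$, let $X$ be noncompact, and let $t\in(0,1)$. There are $\delta>0$ and a Lipschitz map $\Phi:X\times\mathcal K(X)\to\mathcal K(X)$ such that, for all $x$ and $K$,*

$$\Phi(x,K)\subset(1-t)K+tX,\qquad\operatorname{dist}(x,\Phi(x,K))\ge\delta. \tag{3.1}$$

*Proof.* Choose a uniformly separated sequence in $X$. If it has a weakly convergent subsequence, pass to that subsequence and translate its limit to $0$. Otherwise translate any point of $X$ to $0$. After deleting at most one term, the sequence is bounded away from $0$. It is either weakly null or, by the Eberlein–Šmulian theorem, not relatively weakly compact.

Thus we may assume that $X$ contains $0$ and a basic sequence $(e_n)$ bounded away from $0$. The coordinate functionals are uniformly bounded. Their Hahn–Banach extensions define a bounded operator $J:E_1\to\ell^\infty$ that maps $e_n$ to the $n$th unit vector.

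Let $T,d,k$ be as in Lemma 3.1. Let $\Lambda$ be a Lipschitz constant of $T$, and choose $\eta>0$ with $7\Lambda\sqrt\eta<d$. Define

$$\varphi(w)=\sup_{|A|=k+1}\sum_{n\in A}w_n^2,\qquad w_x(y)=t^{-1}J\big(x-(1-t)y\big). \tag{3.2}$$

The ball of radius $R=2\|J\|/t$ in $\ell^\infty$ contains $\Sigma$ and all $w_x(y)$ with $x,y\in X$. On this ball $\varphi$ is convex and $C$-Lipschitz, where $C=2(k+1)R$. For $x\in X$ and $K\in\mathcal K(X)$, put

$$K'=M(\varphi\circ w_x,K,\eta),\qquad s=\Big(\sup_{y\in K'}w_x(y)_n\Big)_n,\qquad a=Ts, \tag{3.3}$$

$$\Phi(x,K)=(1-t)K'+t\sum_na_ne_n. \tag{3.4}$$

By Lemma 2.1, $K'$ is a Lipschitz function of $(x,K)$. Hence so are $s$ and $a$. Since $a$ has at most $k$ nonzero coordinates, so is $\Phi$. The inclusion in (3.1) holds because $a\in\Sigma$ and $0\in X$.

Put $W=w_x(K')$. We claim that

$$\operatorname{dist}(a,W)\ge\eta/C. \tag{3.5}$$

Suppose instead that $\|u-a\|<\eta/C$ for some $u\in W$. Let $m=\inf_K\varphi\circ w_x$, and let $w\in W$ be arbitrary. Since $(w+u)/2\in W$, we have

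$$\varphi(w)\le m+\eta,\qquad\varphi(a)\le m+2\eta,\qquad\varphi\Big(\frac{w+a}2\Big)\ge m-\frac\eta2. \tag{3.6}$$

Choose $A$ with $|A|=k+1$ such that the form $Q(v)=\sum_{n\in A}v_n^2$ satisfies $Q((w+a)/2)\ge m-\eta$. The parallelogram identity gives

$$Q(w)+Q(a)\ge2m-2\eta+\tfrac12Q(w-a).$$

Combining this with (3.6) and $Q\le\varphi$, we obtain

$$Q(w-a)\le10\eta,\qquad\varphi(w)-Q(w)\le5\eta,\qquad\varphi(a)-Q(a)\le5\eta. \tag{3.7}$$

There is $j\in A$ with $a_j=0$, and then $w_j^2\le10\eta$. For $n\notin A$, replace $j$ by $n$ in $A$. The last two inequalities in (3.7) yield $w_n^2\le15\eta$ and $a_n^2\le5\eta$. Together with the first inequality, this shows that $\|w-a\|\le7\sqrt\eta$.

Since $w\in W$ was arbitrary, $\|s-a\|\le7\sqrt\eta$. Therefore

$$d\le\|a-Ta\|=\|Ts-Ta\|\le7\Lambda\sqrt\eta<d.$$

This contradiction proves (3.5). Finally, for $y\in K'$,

$$J\Big(x-(1-t)y-t\sum_na_ne_n\Big)=t\big(w_x(y)-a\big).$$

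So (3.1) holds with $\delta=t\eta/(C\|J\|)$. □

**Proposition 3.3.** *If $N=1$ and $X$ is noncompact, then $\mathcal M\setminus\mathcal A$ is dense in $\mathcal M$.*

*Proof.* Given $f$ and $\epsilon$, the map $L_1(x)=\Phi(x,K_1(x))$ is admissible and satisfies (2.7). Apply Lemma 2.2. □

## 4. A density result for games

**Proposition 4.1.** *Under the assumptions of Theorem 1.2(i), $\mathcal M\setminus\mathcal A$ is dense in $\mathcal M$.*

*Proof.* Number the two distinguished players $1$ and $2$. Fix $f,\epsilon,t$ as in Section 2, and put $L_i=K_i$ for $i>2$.

We shall construct $\sigma,C>0$, admissible maps $L_1,L_2$, and $C$-Lipschitz functions $q^i_n$ on $X_i$ ($i=1,2$; $n\ge1$) that are nonincreasing in $n$ and have the following property.

(Q) If $\{i,j\}=\{1,2\}$ and $p\in P_i$, then there is $n$ such that $q_n^j(p_j)\le\sigma$ and $q_n^i(y)\ge3\sigma$ for all $y\in L_i(p)$.

This will suffice. Indeed, suppose that $\operatorname{dist}(x_i,L_i(\pi_ix))<\sigma/C$ for $i=1,2$. By (Q), there are $n_1,n_2$ with

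$$q^1_{n_1}(x_1)\ge2\sigma>q^1_{n_2}(x_1),\qquad q^2_{n_2}(x_2)\ge2\sigma>q^2_{n_1}(x_2). \tag{4.1}$$

Monotonicity in $n$ gives both $n_1<n_2$ and $n_2<n_1$, which is impossible. Hence (2.7) holds, and Lemma 2.2 applies.

*Case (a).* Since $X_1$ and $X_2$ are bounded and not totally bounded, there is $\theta\in(0,1)$ such that neither lies in the $\theta$-neighborhood of a finite-dimensional subspace. By separability, for $i=1,2$ we can inductively choose finite-dimensional subspaces $F^i_1\subset F^i_2\subset\cdots$ and points $e^i_n\in X_i\cap F^i_{n+1}$ such that

$$\operatorname{dist}(e^i_n,F^i_n)\ge\theta,\qquad q^i_n(y):=\operatorname{dist}(y,F^i_n)\to0\quad\forall y\in X_i. \tag{4.2}$$

Define $\xi_i:[1,\infty)\to X_i$ by $\xi_i(n+s)=(1-s)e^i_n+se^i_{n+1}$ for $0\le s\le1$. The distance from this point to $F^i_n$ is at least its distance to $F^i_{n+1}$, which is at least $s\theta$. It is also at least $\theta-s$, because $\operatorname{diam}X_i\le1$. Considering $s\ge\theta/2$ and $s\le\theta/2$ separately, and using that the subspaces increase, we get

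$$q^i_n(\xi_i(\tau))\ge\theta^2/2\quad\forall\tau\ge n. \tag{4.3}$$

Put $\sigma=t\theta^2/8$ and fix $\{i,j\}=\{1,2\}$. The open sets $\{p:f_i(p,y)<m_i(p)+\epsilon/2\}$, $y\in X_i$, cover $P_i$. A subordinate locally finite partition of unity and convexity give a continuous map $v:P_i\to X_i$ with $v(p)\in K_i(p)$.

By (4.2), the open sets

$$G_n=\{p\in P_i:\ q^i_n(v(p))<\sigma,\ q^j_n(p_j)<\sigma\}$$

also cover $P_i$. Let $(\beta_n)$ be a locally finite partition of unity with $\beta_n$ supported in $G_n$. Put $\tau(p)=\sum_nn\beta_n(p)$ and

$$L_i(p)=\{(1-t)v(p)+t\xi_i(\tau(p))\}. \tag{4.4}$$

This map is admissible. If $n$ is the least index with $\beta_n(p)>0$, then $p\in G_n$ and $\tau(p)\ge n$. Since distance to a subspace is a seminorm, (4.3) shows that the value of $q^i_n$ at the point (4.4) is at least $t\theta^2/2-\sigma=3\sigma$. Thus (Q) holds.

*Case (b).* Let $J_i:E_i\to\ell^{r_i}$ be as in the definition of thickness. Put

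$$q^i_n(y)=\Big(\sum_{l\ge n}|(J_iy)_l|^{r_i}\Big)^{1/r_i},\qquad\sigma=t/5,\qquad\kappa=\min\{\sigma^{r_1},\sigma^{r_2}\}. \tag{4.5}$$

Fix $\{i,j\}=\{1,2\}$. For $p\in P_i$, let $u=J_jp_j$, and let $v$ be the element of least norm in the closure of $J_i(K_i(p))$.

The map $p\mapsto v$ is regular. To see this, let $v,v'$ be the least-norm elements of closed convex sets $D,D'\subset\ell^{r_i}$ with $H(D,D')<h$. Choose $v''\in D$ with $\|v''-v'\|<h$. Then $\|v''\|\le\|v\|+2h$ and $\|(v+v'')/2\|\ge\|v\|$. By uniform convexity, $\|v-v''\|\to0$ as $h\to0$, uniformly over subsets of a fixed ball.

Define a nonnegative vector $\mu\in\ell^1$ by $\mu_l=|v_l|^{r_i}+|u_l|^{r_j}$ for $l\ge2$, and $\mu_1=1$. Put $S_n=\sum_{l\ge n}\mu_l$ and

$$\nu_l=\min\{\kappa,S_l\}-\min\{\kappa,S_{l+1}\}=\min\{\mu_l,(\kappa-S_{l+1})_+\}. \tag{4.6}$$

Thus $\nu$ is the last portion of $\mu$ having total mass $\kappa$. Define

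$$z_1=0,\qquad z_{l+1}=(\nu_l/\kappa)^{1/r_i}\quad(l\ge1). \tag{4.7}$$

Then $z$ is a nonnegative unit vector of $\ell^{r_i}$.

We check that $p\mapsto z$ is regular. By Hölder's inequality, $(u,v)\mapsto\mu$ is Lipschitz on bounded sets. If $\mu\le\mu'$, then (4.6) gives $\nu'_l-\nu_l\le\mu'_l-\mu_l$. Since $\nu$ and $\nu'$ have equal sums, $\|\nu'-\nu\|_1\le2\|\mu'-\mu\|_1$. Passing through the coordinatewise maximum extends this estimate to arbitrary $\mu,\mu'$. Finally, $\|z-z'\|^{r_i}\le\kappa^{-1}\|\nu-\nu'\|_1$.

Put $w=(1-t)v+tz$ and $Y(p)=(1-t)K_i(p)+tX_i$. By thickness, $w$ lies in the closure of $J_i(Y(p))$. Therefore

$$L_i(p):=\{y\in Y(p):\|J_iy-w\|\le\sigma\}=M\big(\|J_i(\cdot)-w\|,Y(p),\sigma\big), \tag{4.8}$$

and $L_i$ is admissible by Lemma 2.1.

Let $n$ be the least index with $S_n<\kappa$. Then $n\ge2$, and the parts of $u$ and $v$ with indices $l\ge n$ have norms at most $\sigma$. In particular, $q^j_n(p_j)\le\sigma$. Moreover, $\nu_l=0$ when $l+1<n$, so $z$ is supported on the indices $l\ge n$. Hence every $y\in L_i(p)$ satisfies

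$$q^i_n(y)\ge t-\sigma-\sigma=3\sigma.$$

Thus (Q) holds in this case too. □

## 5. A perturbation lemma

We now keep one solution while excluding approximate solutions everywhere else. Here $N\ge1$ is arbitrary.

**Lemma 5.1.** *Assume that $\mathcal M\setminus\mathcal A$ is dense in $\mathcal M$. Let $f\in\mathcal A$ and $\epsilon,r\in(0,1)$. There are $g\in\mathcal M$, $a\in X$ and $\delta>0$ such that $\|g-f\|\le3\epsilon$, $\gamma_g(a)=0$, and*

$$\gamma_g(x)<\delta\quad\Longrightarrow\quad\|x-a\|<r. \tag{5.1}$$

*Proof.* Choose $a$ with $\gamma_f(a)<\epsilon$, and choose $\rho\in(0,r)$ as in (F). Put $f'_i(p,y)=f_i^\epsilon(p,y)+\epsilon\|y-a_i\|$, normalized as in Section 2 if $N=1$. Then $f'\in\mathcal M$, $\|f'-f\|\le2\epsilon$, and

$$f'_i(p,y)-f'_i(p,a_i)\ge\epsilon\|y-a_i\|\quad\text{if }\|p-\pi_ia\|\le\rho. \tag{5.2}$$

Let $\eta=\epsilon r/4$, and choose $h\in\mathcal M\setminus\mathcal A$ with $\|h-f'\|\le\eta$. Define

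$$\lambda_i(p)=\big(1-\rho^{-1}\|p-\pi_ia\|\big)_+,\qquad g_i=\lambda_if'_i+(1-\lambda_i)h_i. \tag{5.3}$$

The coefficients are Lipschitz and do not depend on $y$, so $g\in\mathcal M$. Also $\|g-f'\|\le\eta$, whence $\|g-f\|\le3\epsilon$. Since $\lambda_i(\pi_ia)=1$, relation (5.2) gives $\gamma_g(a)=0$.

Put $\delta=\min\{\eta,\inf_X\gamma_h\}>0$, and suppose that $\gamma_g(x)<\delta$. If all $\lambda_i(\pi_ix)$ vanished, we would have $\gamma_g(x)=\gamma_h(x)\ge\delta$. So $\|\pi_ix-\pi_ia\|<\rho<r$ for some $i$. For this $i$, (5.2) yields

$$\epsilon\|x_i-a_i\|\le\gamma_g(x)+2\eta<\epsilon r.$$

Since $\pi_ix$ and $x_i$ together contain all coordinates of $x$, (5.1) follows. □

## 6. Proof of Theorems 1.1(i) and 1.2(i)

By Propositions 3.3 and 4.1, the closed set $\mathcal A$ is nowhere dense in $\mathcal M$.

For each natural number $n$, let $\mathcal U_n$ be the set of all $f\in\mathcal A$ for which there is $\delta>0$ with

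$$\operatorname{diam}\{x\in X:\gamma_f(x)<\delta\}\le1/n. \tag{6.1}$$

By (1.2), $\mathcal U_n$ is open in $\mathcal A$. By Lemma 5.1, it is dense in $\mathcal A$.

Let $f\in\bigcap_n\mathcal U_n$. The sets $\{\gamma_f\le\delta\}$, $\delta>0$, are nonempty, closed and nested, and their diameters tend to $0$ with $\delta$. Their intersection is therefore a single point $x_f$, which is the unique solution.

If $\|h-f\|\le\delta$ and $\gamma_h(x)\le\delta$, then (1.2) shows that both $x$ and $x_f$ belong to $\{\gamma_f\le3\delta\}$. This implies (1.4), so $f$ is well-posed. □

## 7. Proof of Theorems 1.1(ii) and 1.2(ii)

Throughout this section, either $N=1$ and $X$ is compact, or $N\ge2$ and, after renumbering, $X_2,\dots,X_N$ are compact. We write $B(a,\rho)$ for the closed ball relative to the set under consideration.

**Lemma 7.1.** *Let $h\in\mathcal M$, let $Y_i\subset X_i$ be nonempty closed convex sets, and let $\tau>0$. There is $x\in Y=\prod_iY_i$ such that*

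$$h_i(\pi_ix,x_i)\le\inf_{y\in Y_i}h_i(\pi_ix,y)+\tau\quad\forall i. \tag{7.1}$$

*In particular, $\mathcal A=\mathcal M$.*

*Proof.* Suppose first that $Y$ is compact. The function

$$F(x,y)=\sum_i\big[h_i(\pi_ix,y_i)-h_i(\pi_ix,x_i)\big]$$

is continuous on $Y\times Y$, convex in $y$, and zero on the diagonal. By Ky Fan's inequality [5], some $x\in Y$ satisfies $F(x,\cdot)\ge0$ on $Y$. Varying one coordinate of $y$ at a time gives (7.1) with no error term.

Otherwise $N\ge2$, and the family $\{h_1(p,\cdot):p\in Y_2\times\dots\times Y_N\}$ is compact in the supremum norm by (C2). Hence some finite subset of $Y_1$ contains a $\tau$-minimizer over $Y_1$ of each member of this family. Replace $Y_1$ by the convex hull of that subset and apply the compact case. □

**Lemma 7.2.** *Let $f\in\mathcal M$ and $\epsilon>0$. Let $D\subset\{\gamma_f<\epsilon\}$ be a finite set on which every $\pi_i$ is injective. For all sufficiently small $\rho>0$, there is a nonempty open set $V\subset\{h\in\mathcal M:\|h-f\|<3\epsilon\}$ such that*

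$$\inf_{B(a,\rho)}\gamma_h=0\quad\forall h\in V,\ a\in D. \tag{7.2}$$

*Proof.* Take $\rho<1$ so small that (F) holds at every $a\in D$ and, for each $i$, the balls $B(\pi_ia,2\rho)$, $a\in D$, are disjoint. Choose Lipschitz functions $\lambda_{i,a}:P_i\to[0,1]$ equal to $1$ on $B(\pi_ia,\rho)$ and to $0$ outside $B(\pi_ia,2\rho)$. Define

$$g_i(p,y)=f_i^\epsilon(p,y)+\epsilon\sum_{a\in D}\lambda_{i,a}(p)\|y-a_i\|,$$

normalized if $N=1$. Then $\|g-f\|\le2\epsilon$. Put $V=\{h\in\mathcal M:\|h-g\|<\epsilon\rho/8\}$.

Let $h\in V$, $a\in D$ and $0<\tau<\epsilon\rho/4$. Apply Lemma 7.1 with $Y_i=B(a_i,\rho)$. By (F), the resulting point $x$ satisfies

$$\epsilon\|x_i-a_i\|\le g_i(\pi_ix,x_i)-g_i(\pi_ix,a_i)\le\tau+\epsilon\rho/4\le\epsilon\rho/2.$$

Consequently $x_i+(\rho/2)(y-x_i)\in Y_i$ for every $y\in X_i$. Convexity and (7.1) now give $\gamma_h(x)\le2\tau/\rho$. Letting $\tau\to0$ proves (7.2). □

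We finish with the Banach–Mazur theorem [8, Theorem 8.33]. Two players alternately choose nonempty open sets $U_1\supset V_1\supset U_2\supset V_2\supset\cdots$ in a complete metric space. If the second player can guarantee that every point of $\bigcap_nV_n$ has a given property, then that property is generic.

We describe such a strategy in $\mathcal M$. Along with $V_n$, the second player constructs relatively open sets $O_s\subset X$, $s\in\{0,1\}^n$, with disjoint closures and diameters at most $2^{-n}$, such that

$$\inf_{O_s}\gamma_h=0\quad\forall h\in V_n,\ s\in\{0,1\}^n. \tag{7.3}$$

By Lemma 7.1, we may start with $V_0=\mathcal M$ and $O_\emptyset=X$.

Given $U_{n+1}\subset V_n$, choose $f$ and $\epsilon>0$ such that the $3\epsilon$-ball about $f$ lies in $U_{n+1}$. Each set $O_s\cap\{\gamma_f<\epsilon\}$ is open, and it is nonempty by (7.3). No $X_i$ has isolated points. We can therefore choose two points $a^{s0},a^{s1}$ in each of these sets so that any two chosen points differ in every coordinate.

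Apply Lemma 7.2 to the chosen points. Take $\rho$ so small that $4\rho\le2^{-n-1}$ and the balls $B(a^{s0},2\rho)$ and $B(a^{s1},2\rho)$ are disjoint and contained in $O_s$. Let $V_{n+1}$ be the resulting set $V$, and let $O_{s0},O_{s1}$ be the corresponding open balls of radius $2\rho$. Then (7.3) holds for $n+1$.

The set

$$Z=\bigcap_n\bigcup_{s\in\{0,1\}^n}\overline{O_s}$$

is homeomorphic to the Cantor set. If $h\in\bigcap_nV_n$, then (7.3) and the continuity of $\gamma_h$ show that $\gamma_h=0$ on $Z$. This proves Theorems 1.1(ii) and 1.2(ii). Corollary 1.3 follows from Theorem 1.2 and Baire's theorem. □
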